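# Information Loss and Revival in Latent-Scale Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-scale diffusion model draws one noise variance per trajectory from a perturbation law $G$. Its theory conditions on this scale, because the noisy state alone is not Markov. We ask whether the state alone still loses information as the noise grows. For the data point, it does. We prove an exact I–MMSE identity with a hidden scale: the rate of information loss is a denoising error divided by the posterior mean of the scale, both computed after appending exactly two pure-noise coordinates. For a label of the data point, the answer is no. Every non-degenerate law on a compact interval of scales lets label information grow by an arbitrarily large factor, in every dimension. We then determine how much information can return. For a discrete law, including a draw from a Bayesian nonparametric prior, the largest increase converges to the Shannon entropy of $G$ as the dimension $d$ grows. Over all mean-one laws on a fixed interval, it is $\frac14\log d+O(1)$. For Student-t laws it is zero.

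## 1 Introduction

The forward process of a diffusion model is meant to erase the data gradually (Song et al., 2021). Under Gaussian noise, two facts make this precise. By data processing, every feature of the data becomes harder to infer with time. By the I–MMSE identity (Guo et al., 2005a), the irreducible part of the denoising score matching (DSM) loss equals the information erased (see Raju & Zhang, 2026). Several recent models use a Gaussian scale mixture instead. Pandey et al. (2025) use Student-t noise. Anonymous (2026) learns a discrete mixing law $G$ under a Bayesian nonparametric (BNP) prior, with noisy states

$$X_t=a_tX_0+\sqrt{\Lambda v_t}\,Z,\qquad \Lambda\sim G.$$

That work notes that $X_t$ need not be Markov, and it carries out its analysis given $\Lambda$. A classifier or denoiser that receives only the state, however, faces the process with $\Lambda$ hidden. Does that process erase information, and at what rate?

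The identities we know of do not settle this. Extensions of the I–MMSE and de Bruijn identities cover stable noise (Johnson, 2013) and Markov jump-diffusions (Fan et al., 2025). For general additive noise, the derivative of mutual information is a correlation of two conditional means (Guo et al., 2005b), which has no evident sign. Aishwarya et al. (2023) show that shrinking the signal lowers the output entropy when signal and noise are both log-concave, or both radially symmetric and unimodal. Aishwarya & Li (2024; 2026) allow arbitrary signals under Gaussian noise, and the former also covers log-concave noise on the line.

We give an identity for arbitrary data and scale mixtures in every dimension, assuming only moment bounds. Run the forward process from $(X_0,0,0)\in\mathbb R^{d+2}$ and call the result $X_t^+$. With $\gamma_t=a_t^2/v_t$,

$$\frac{d}{d\gamma_t}I(X_0;X_t)=\frac12\,\mathbb E\left[\frac{\|X_0-\mathbb E[X_0\mid X_t^+]\|^2}{\mathbb E[\Lambda\mid X_t^+]}\right].$$

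The left side concerns the original state, without the extra coordinates. The idea of adding two dimensions and differentiating in a squared radius comes from Bezdek & Connelly (2002), who combined it with the volume formula of Csikós (1998) to study unions of balls. Our proof is an entropic form of their device.

Information about a label $U$ behaves differently. Mixtures of Markov dynamics are known to show revivals of distinguishability in open quantum systems (Breuer et al., 2017), and we take the word *revival* from that literature (Buscemi et al., 2024). We study the extremal quantity

$$\mathcal B_d(G)=\sup\big[I(U;X_t)-I(U;X_s)\big],$$

where the supremum is over times $s<t$ and labeled data in $\mathbb R^d$. It vanishes exactly when each noise channel is *less noisy* than all later ones, in the sense of Körner & Marton (1977). A standard chain-rule argument bounds it by the information that the noise carries about its own scale. We show that this bound is asymptotically exact for each discrete law, and too large by a factor of two in the worst case at a given dimension.

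The paper makes three contributions. (1) We prove the hidden-scale I–MMSE identity. It needs exactly two extra coordinates, and its monotonicity conclusion fails for matrix-valued scales. (2) We show that among compactly supported scale laws, only point masses prevent revival. (3) We find the largest revival, both for each discrete law in high dimension and for the worst law in each dimension.

## 2 Forward Diffusion with a Hidden Scale

Information is measured in nats. We write $H$ for Shannon entropy and $h$ for differential entropy.

### 2.1 The Latent-Scale Process

We use the variance-preserving model of Anonymous (2026). The data $X_0\in\mathbb R^d$, the scale $\Lambda\sim G$ on $(0,\infty)$, and a Wiener process $W$ are independent, and

$$dX_t=-\tfrac12\beta(t)X_t\,dt+\sqrt{\Lambda\beta(t)}\,dW_t,\qquad t\in[0,T],$$

with $\beta$ positive and continuous. Put $a_t=\exp\{-\frac12\int_0^t\beta\}$, $v_t=1-a_t^2$ and $\gamma_t=a_t^2/v_t$. Jointly with the data, $X_t/\sqrt{v_t}$ has the law of

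$$Y_{\gamma_t}:=\sqrt{\gamma_t}\,X_0+N,\qquad N:=\sqrt\Lambda\,Z,\quad Z\sim\mathcal N(0,I_d).$$

Since $\gamma_t'=-\beta a_t^2/v_t^2$, the DSM correction term of that paper is

$$\mathcal C_\tau(G)=\frac12\int_{\gamma_T}^{\gamma_\tau}\mathbb E\left[\frac{\|X_0-\mathbb E[X_0\mid Y_\gamma,\Lambda]\|^2}{\Lambda}\right]d\gamma=I(X_0;X_\tau\mid\Lambda)-I(X_0;X_T\mid\Lambda).\tag{1}$$

The second equality is the Gaussian I–MMSE identity at each scale.

### 2.2 Padding with Noise Coordinates

For $j\ge0$, let $Y_\gamma^{(j)}:=(Y_\gamma,\sqrt\Lambda\,Z')$, where $Z'\sim\mathcal N(0,I_j)$ is independent of everything else. The added coordinates share the scale and carry no signal. Define

$$\mathsf m_j(\gamma):=\mathbb E\left[\frac{\|X_0-\mathbb E[X_0\mid Y_\gamma^{(j)}]\|^2}{\mathbb E[\Lambda\mid Y_\gamma^{(j)}]}\right],\qquad \mathcal C_\tau^+(G):=\frac12\int_{\gamma_T}^{\gamma_\tau}\mathsf m_2(\gamma)\,d\gamma.$$

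Thus $\mathcal C^+_\tau(G)$ is the least weighted loss of a denoiser that sees the padded state and is not told the scale.

### 2.3 Labels and Revival

A *label* is a finite-valued variable $U$ such that $(U,X_0)$ is independent of $(\Lambda,W)$. For $0<s<t\le T$, let $\rho=\gamma_s/\gamma_t$, which can take any value in $(1,\infty)$. With $X=\sqrt{\gamma_s}X_0$, observing $X_s$ amounts to observing $X+N$, and observing $X_t$ amounts to observing $X+\sqrt\rho N$. Define

$$\mathcal B_d(G;\rho):=\sup_{(U,X)}\big[I(U;X+\sqrt\rho N)-I(U;X+N)\big],\qquad \mathcal B_d(G):=\sup_{\rho>1}\mathcal B_d(G;\rho).$$

Both quantities are nonnegative. They vanish when $G$ is a point mass.

## 3 Theoretical Results

We first treat information about the whole data point. We then turn to labels, showing that revival occurs and determining its size.

### 3.1 An I–MMSE Identity with a Hidden Scale

**Theorem 3.1 (Hidden-scale I–MMSE identity).** *Suppose $\mathbb E\|X_0\|^4<\infty$ and $\mathbb E[\Lambda+\Lambda^{-2}]<\infty$. For every $\gamma>0$,*

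$$I(X_0;Y_\gamma)=\frac12\int_0^\gamma\mathsf m_2(\gamma')\,d\gamma'.$$

*Consequently $I(X_0;X_\tau)-I(X_0;X_T)=\mathcal C^+_\tau(G)$, and $I(X_0;X_t)$ is strictly decreasing in $t$ unless $X_0$ is constant.*

The two corrections are close. Equation (1) and the chain rule give

$$\mathcal C_\tau(G)-\mathcal C_\tau^+(G)=I(X_0;\Lambda\mid X_\tau)-I(X_0;\Lambda\mid X_T).$$

For discrete $G$, they therefore differ by at most $H(G)$ in every dimension. The next result shows that the form of the theorem is essential.

**Proposition 3.2 (Limits of the identity).**

*(i) Let $G$ be non-degenerate with compact support in $(0,\infty)$, and let $X_0$ be bounded and non-constant. For each $j\ne2$, we have $\mathsf m_j(\gamma)\ne\mathsf m_2(\gamma)$ for all small $\gamma$.*

*(ii) There are a random positive definite $2\times2$ matrix $\Sigma$ with three values, an independent two-valued $X_0$, and $0<\gamma<\gamma'$ such that*

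$$I(X_0;\sqrt{\gamma'}X_0+\Sigma^{1/2}Z)<I(X_0;\sqrt\gamma X_0+\Sigma^{1/2}Z).$$

Monotonicity is thus not a general property of mixtures of Gaussian diffusions. The proofs are in Appendices A and B.

### 3.2 Revival in Every Dimension

Although the total information falls, part of it can rise.

**Theorem 3.3 (Unbounded relative revival).** *Let $G$ be non-degenerate with compact support in $(0,\infty)$. There is a set $E\subset(1,\infty)$, with finitely many points in each bounded interval, such that the following holds. For every $d\ge1$, every $s<t$ with $\gamma_s/\gamma_t\notin E$, and every $M>0$, there are bounded data in $\mathbb R^d$ and a binary label with*

$$I(U;X_t)>M\,I(U;X_s).$$

Among these scale laws, only point masses have perturbation kernels that can be realized by a Markov forward process.

The theorem also applies to relative entropy. Label information is an average of the divergences between the class-conditional laws and their mixture. Hence two bounded data laws can have noisy marginals with $\mathrm{KL}(p_t\|q_t)>M\,\mathrm{KL}(p_s\|q_s)$. Under Gaussian noise, the decrease of this divergence is a score risk (Verdú, 2010). With a hidden scale, no nonnegative risk can represent it. Appendix C contains the proof.

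### 3.3 Revival under Discrete Perturbation Laws

The informations in Theorem 3.3 may both be small. We now measure the additive increase. For $G=\sum_k\pi_k\delta_{\lambda_k}$ with distinct atoms, let $H(G)=-\sum_k\pi_k\log\pi_k\in[0,\infty]$.

**Theorem 3.4 (Maximal revival equals entropy).** *Let $G$ be discrete. Then $\mathcal B_d(G)\le H(G)$ for all $d$. For all but countably many $\rho>1$,*

$$\lim_{d\to\infty}\mathcal B_d(G;\rho)=H(G).$$

*In particular, $\mathcal B_d(G)\to H(G)$.*

The limit depends only on the weights. Moving distinct atoms closer together does not reduce it. The proof is in Appendix D.

### 3.4 Sharp Dependence on the Dimension

Fix $0<\underline\lambda<1<\overline\lambda$, and let $\mathcal G$ be the set of mean-one laws on $[\underline\lambda,\overline\lambda]$. A noise vector reveals its scale to precision about $d^{-1/2}$, so it can carry about $\frac12\log d$ nats about $\Lambda$. Only half of this amount can appear as revival. Write $\mathsf h_d(G):=h(\log\|N\|^2)$.

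**Theorem 3.5 (Worst-case revival).** *There is a constant $C$, depending only on $\underline\lambda$ and $\overline\lambda$, such that for all $d\ge1$ and $G\in\mathcal G$,*

$$\mathcal B_d(G)\le\min\Big\{\tfrac12\log d+\mathsf h_d(G),\ \ C-\mathsf h_d(G)\Big\}.\tag{2}$$

*Moreover,*

$$\Big|\sup_{G\in\mathcal G}\mathcal B_d(G)-\tfrac14\log d\Big|\le C.$$

*The lower bound holds at $\rho=\sqrt2$, for a label with $I(U;X_s)\le\log2$.*

The two bounds in (2) have different sources. If the noise radius is concentrated, little is hidden. If it is spread out, the later noise can be obtained from the earlier noise by an increment that reveals little about it. The worst laws balance these effects, and our example has about $d^{1/4}$ atoms.

If $\log\Lambda$ has finite differential entropy, then $\mathsf h_d(G)\ge h(\log\Lambda)$, so revival is bounded uniformly in $d$. Appendix E gives the proof.

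## 4 Worked Examples

The values in this section are calculated directly. No models were trained.

### 4.1 A Two-Atom Law at Image Dimension

**Setup.** Take $G=\frac12\delta_{1/2}+\frac12\delta_{3/2}$, one of the candidate laws of Anonymous (2026), and the CIFAR-10 dimension $d=3072$. Let $\xi$ be uniform on $\{1,2,3,4\}$, let $X\mid\xi\sim\mathcal N(0,\xi I_d)$, and let $U$ be the parity of $\xi$.

**Before doubling the noise variance.** The law of $X+N$ depends on $(\xi,\Lambda)$ only through $\xi+\Lambda$. With probability $3/4$, this sum lies in $\{2.5,3.5,4.5\}$, where both parities are equally likely. No classifier has accuracy above $62.5\%$.

**After doubling it.** The variance $S=\xi+2\Lambda$ is an integer whose parity determines $U$. Estimate $S$ by rounding $\|X+\sqrt2N\|^2/d$. Apply the Chernoff bound

$$\mathbb P(|\chi_d^2/d-1|\ge x)\le2e^{-d(x^2/4-x^3/6)}$$

with $x=1/(2S)$. The error probability is at most $0.048$ for $S=7$, at most $0.013$ for $S=6$, and at most $0.002$ otherwise. The first two cases each have probability $1/8$, so the accuracy exceeds $99\%$.

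### 4.2 Fixed and Nonparametric Families

**Student-t laws.** The inverse gamma law is self-decomposable (Halgreen, 1979). That is, for each $\rho>1$ there is an independent $\Delta\ge0$ with $\rho\Lambda\overset d=\Lambda+\Delta$. Adding independent noise $\sqrt\Delta Z'$ turns the earlier observation into the later one, so there is no revival.

**BNP laws.** Consider a Dirichlet process with concentration $\alpha$ and a nonatomic base distribution on a compact interval of positive scales. Normalizing its mean leaves the weights unchanged. A size-biased weight has the $\mathrm{Beta}(1,\alpha)$ law (Pitman, 1996). Hence $\mathbb EH(G)=\psi(\alpha+1)-\psi(1)$, where $\psi$ is the digamma function. At $\alpha=1$ this is one nat.

Table 1: Largest revival by perturbation family. Theorem 3.1 applies to every row.

| Perturbation law | $\sup_d\mathcal B_d(G)$ |
|---|---|
| Gaussian | $0$ |
| Student-t, $\nu>2$ | $0$ |
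| Two atoms of equal weight | $\log2$ |
| Normalized Dirichlet-process draw | $H(G)$, with prior mean $\psi(\alpha+1)-\psi(1)$ |

## 5 Discussion

Hiding the scale separates two properties that hold together under Gaussian noise. Information about the data point still decreases, at a rate given by a denoising loss. Information about a label need not decrease, and for a discrete law the full entropy of the law can return. These findings leave the conditional guarantees of Anonymous (2026) intact and show why the conditioning matters. Proposition 3.2 adds that a latent covariance matrix could lose even the first property.

Our lower bounds use constructed data and do not measure revival on natural images. We also do not classify the unbounded scale laws with no revival. Self-decomposability is sufficient, and we do not know whether it is necessary.

## A The Hidden-Scale Identity

We prove Theorem 3.1 for bounded variables and then remove the bounds. In this appendix $X=X_0$, $\mu=\sqrt\gamma$ and $Y=\mu X+N$.

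### A.1 Posterior moments of the padded state

The direction of the two added coordinates is independent of the other variables, so only $S=\Lambda\|Z'\|^2/2$ matters. Given $\Lambda$, this variable is exponential with mean $\Lambda$. The density of $(Y,S)$ given $(X,\Lambda)$ is therefore

$$k(y,u)=\frac{1}{\Lambda(2\pi\Lambda)^{d/2}}\exp\left\{-\frac{\|y-\mu X\|^2/2+u}{\Lambda}\right\},\qquad u\ge0.$$

Taking expectations over $(X,\Lambda)$, define functions of $(y,u)$ by

$$A=\mathbb E[k],\quad B=\mathbb E[Xk],\quad D=\mathbb E[\|X\|^2k],\quad F=\mathbb E[\Lambda k],\quad M=\mathbb E[\Lambda Xk].$$

The density of $(Y,S)$ is $A$. The posterior mean of $\Lambda$ is $F/A$, and the trace of the posterior covariance of $X$ is $D/A-\|B/A\|^2$. Hence

$$\mathsf m_2(\mu^2)=\int_0^\infty\!\!\int\frac{AD-\|B\|^2}{F}\,dy\,du.\tag{3}$$

Also, $F(\cdot,0)$ is the density of $Y$. Differentiating $k$ gives

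$$\partial_uF=-A,\qquad\partial_uM=-B,\qquad\nabla_yF=\mu B-Ay,\qquad\operatorname{div}_yM=\mu D-y\cdot B=-\partial_\mu F.\tag{4}$$

### A.2 The bounded case

Suppose $\|X\|\le n$ and $\Lambda\in[1/n,n]$, and keep $\mu$ in a bounded interval. The five functions and their first derivatives are bounded by $Ce^{-c(\|y\|^2+u)}$. Moreover, $|\log F|\le C(1+\|y\|^2+u)$, and the first derivatives of $\log F$ are bounded by $C(1+\|y\|)$. These bounds justify the differentiations and integrations by parts below.

Set

$$\Psi(u):=\int\operatorname{div}_yM(y,u)\,\log F(y,u)\,dy.$$

The last identity in (4) gives $\frac{d}{d\mu}h(Y)=\Psi(0)$. Also $\Psi(u)\to0$ as $u\to\infty$. By (4) and an integration by parts,

$$\begin{aligned}\Psi'(u)&=-\int(\operatorname{div}_yB)\log F\,dy-\int\frac{A\operatorname{div}_yM}{F}\,dy\\&=\int\frac{B\cdot(\mu B-Ay)-A(\mu D-y\cdot B)}{F}\,dy\\&=-\mu\int\frac{AD-\|B\|^2}{F}\,dy.\end{aligned}$$

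Integrating in $u$ and using (3) gives $\Psi(0)=\mu\,\mathsf m_2(\mu^2)$. Since $I(X;Y)=h(Y)-h(N)$, integration in $\mu$ proves the identity.

### A.3 Removing the bounds

*Proof of Theorem 3.1.* Let $E_n=\{\|X\|\le n,\ 1/n\le\Lambda\le n\}$ and $\delta_n=\mathbb P(E_n^c)$. Given $E_n$, the data and scale remain independent, so Section A.2 applies. We pass to the limit on both sides.

Define $A_n,B_n,D_n,F_n$ by inserting $\mathbf 1_{E_n}$ in the expectations. The integrand in (3) for the conditioned law is

$$\frac{1}{1-\delta_n}\cdot\frac{A_nD_n-\|B_n\|^2}{F_n},$$

which converges almost everywhere to the unconditioned integrand. Three applications of Cauchy–Schwarz give

$$\frac{A_nD_n}{F_n}\le\frac{D_n\,\mathbb E[\Lambda^{-1}k\mathbf 1_{E_n}]}{A_n}\le\sqrt{\mathbb E[\|X\|^4k]\;\mathbb E[\Lambda^{-2}k]}\le\frac12\,\mathbb E[(\|X\|^4+\Lambda^{-2})k].$$

For every $\mu$, the last expression integrates over $(y,u)$ to $\frac12\mathbb E[\|X\|^4+\Lambda^{-2}]<\infty$. Dominated convergence therefore applies to the integral over $(\mu,y,u)$.

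For the entropies, we have

$$0\le h(Y)-(1-\delta_n)h(Y\mid E_n)-\delta_nh(Y\mid E_n^c)\le H(\mathbf 1_{E_n})\to0.$$

When $\delta_n>0$, conditioning on $(X,\Lambda)$ and using the Gaussian maximum-entropy bound give

$$\frac d2\,\mathbb E[\mathbf 1_{E_n^c}\log(2\pi e\Lambda)]\le\delta_nh(Y\mid E_n^c)\le\frac{d\delta_n}2\log\frac{2\pi e\,\mathbb E\|Y\|^2}{d\delta_n}.$$

Both bounds tend to zero. Thus $h(Y\mid E_n)\to h(Y)$ for every $\mu\ge0$, and the identity follows.

Finally, $k>0$, so each posterior of $X$ is equivalent to its prior. Hence $\mathsf m_2>0$ unless $X$ is constant. □

## B Limits of the Identity

### B.1 The number of added coordinates

*Proof of Proposition 3.2(i).* Let $N_m=\sqrt\Lambda Z_m$ with $Z_m\sim\mathcal N(0,I_m)$, and put $e_m=\mathbb E\big[1/\mathbb E[\Lambda\mid N_m]\big]$. Under the boundedness assumptions, dominated convergence gives

$$\lim_{\gamma\to0}\mathsf m_j(\gamma)=e_{d+j}\,\mathbb E\|X_0-\mathbb EX_0\|^2.$$

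The derivative of $\mathbb E[\Lambda\mid N_{m+1}]$ in $\|N_{m+1}\|^2$ is the posterior covariance of $\Lambda$ and $-1/(2\Lambda)$, which is positive. This conditional mean is therefore not a function of the first $m$ coordinates. The strict conditional Jensen inequality gives $e_{m+1}>e_m$, so the limits differ for different $j$. □

### B.2 Matrix-valued scales

*Proof of Proposition 3.2(ii).* Let the noise be $(\epsilon Z_1,Z_2)$ with probability $1/2$. Let it be $(Z_1,\epsilon(Z_2\pm\kappa Z_1))$ with probability $1/4$ for each sign. Write $\varphi$ for the standard normal density and $\varphi_m(v)=\frac12[\varphi(v-m)+\varphi(v+m)]$. The noise density is $(f_1+f_2)/2$, where

$$f_1(y)=\epsilon^{-1}\varphi(y_1/\epsilon)\varphi(y_2),\qquad f_2(y)=\epsilon^{-1}\varphi(y_1)\varphi_{\kappa y_1}(y_2/\epsilon).$$

Let $X_0$ be uniform on $\{0,\mathbf e\}$ with $\mathbf e=(1,1)$. Let $Y$ be $\mu X_0$ plus this noise, and put $\tilde f_i(y)=f_i(y-\mu\mathbf e)$. Then

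$$H(X_0\mid Y)=\frac14\int\eta(f_1+f_2,\tilde f_1+\tilde f_2),\qquad\eta(p,q):=p\log(1+q/p)+q\log(1+p/q).$$

The function $\eta$ is symmetric and homogeneous of degree one. In each variable it is increasing, strictly concave and subadditive. Also $\eta\le2\sqrt{pq}$.

The reflection $y\mapsto\mu\mathbf e-y$ exchanges $f_i$ with $\tilde f_i$ and exchanges the two sides of the diagonal. Hence

$$\frac12\int_{y_1>y_2}\eta(f_2,\tilde f_1)\le H(X_0\mid Y)\le\frac12\int\eta(f_2,\tilde f_1)+\frac12\sum_{i=1}^2\int\sqrt{f_i\tilde f_i}.$$

By Cauchy–Schwarz, $\int\sqrt{f_i\tilde f_i}$ is at most the same integral for the $i$-th coordinate marginals. These are Gaussian, so it is at most $\exp\{-\mu^2/(8\epsilon^2(1+\kappa^2))\}=o(\epsilon)$.

In the other integrals, substitute $y=(\mu+\epsilon u,\epsilon v)$. Each becomes $\epsilon$ times an integral of

$$\eta\big(\varphi(\mu+\epsilon u)\,\varphi_{\kappa(\mu+\epsilon u)}(v),\ \varphi(u)\,\varphi(\epsilon v-\mu)\big).$$

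For $\epsilon\le1$, this is dominated by the integrable function $C\exp\{-u^2/4-(|v|-\kappa\mu-\kappa|u|)_+^2/4\}$. Every fixed $(u,v)$ satisfies $y_1>y_2$ for small $\epsilon$. Therefore

$$\lim_{\epsilon\to0}\frac{H(X_0\mid Y)}{\epsilon}=\frac12\varphi(\mu)\,\Xi(\kappa\mu),\qquad\Xi(m):=\iint\eta(\varphi_m(v),\varphi(u))\,du\,dv.$$

Strict concavity and translation invariance give $\Xi(1)>\Xi(0)$. By continuity, $\Xi(m)<\Xi(1)$ for some $m\in(0,1)$. Choose $\kappa$ so large that $\varphi(m/\kappa)\Xi(m)<\varphi(1/\kappa)\Xi(1)$. For small $\epsilon$, the conditional entropy is then larger at $\mu=1/\kappa$ than at $\mu=m/\kappa$. □

## C Revival in a Fixed Dimension

We use a weakly informative label, which reduces the comparison to a $\chi^2$ calculation as in Makur & Polyanskiy (2016). The label oscillates at a complex frequency that the earlier noise cancels.

### C.1 A cancelled frequency

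The function $\mathcal L(u)=\mathbb Ee^{u\Lambda}$ is entire and of exponential type. If it had no zero, Hadamard's factorization theorem would give $\mathcal L(u)=e^{cu}$, making $G$ a point mass. So $\mathcal L$ has a zero $u_0$, which cannot be real.

Choose $z=\theta+i\omega$ with $z^2/2=u_0$. Then $\theta\ne0$ and $\omega\ne0$. Define

$$E=\{\rho>1:\mathcal L(\rho u_0)=0\}.$$

The zeros of $\mathcal L$ have no finite accumulation point, so $E$ has finitely many points in each bounded interval.

### C.2 Construction of the label

*Proof of Theorem 3.3.* Let

$$Q=[-n,n]^d,\qquad q(x)=e^{2\theta x_1}\mathbf 1_Q(x),\qquad\phi(x)=e^{-\theta x_1}\cos(\omega x_1),\qquad m=\int q.$$

Give $X$ the density $q/m$. For small $\epsilon$, define $U\in\{-1,1\}$ by $\mathbb E[U\mid X]=\epsilon\phi(X)$.

Fix $r\in\{1,\rho\}$. Let $f$ be the density of $\sqrt rN$, and let $Y=X+\sqrt rN$. A sign with mean $x$ has entropy $\log2-x^2/2+O(x^4)$. For fixed $n$, it follows that

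$$I(U;Y)=\frac{\epsilon^2}{2m}\left[\int\Phi-\frac{(\int\phi q)^2}{m}\right]+O(\epsilon^4),\qquad\Phi:=\frac{((\phi q)*f)^2}{q*f}.\tag{5}$$

We evaluate the bracket as $n\to\infty$. We have $|\int\phi q|\le Cn^{d-1}e^{|\theta|n}$ and $m\ge cn^{d-1}e^{2|\theta|n}$. The subtracted term is thus $O(n^{d-1})=o(|Q|)$.

By Cauchy–Schwarz,

$$0\le\Phi\le(\phi^2q)*f\le\mathbf 1_Q*f\le1.$$

The integral of $\mathbf 1_Q*f$ over $Q^c$ is $o(|Q|)$. So is the volume of the points of $Q$ within distance $\sqrt n$ of its boundary. Since $N$ has all exponential moments, uniformly over the remaining $y\in Q$,

$$(\phi q)*f(y)=e^{\theta y_1}\big[\operatorname{Re}\big(e^{i\omega y_1}\mathcal L(ru_0)\big)+o(1)\big],\qquad q*f(y)=e^{2\theta y_1}\big[\mathcal L(2r\theta^2)+o(1)\big].$$

Averaging the oscillation, the bracket in (5) divided by $|Q|$ converges to

$$\frac{|\mathcal L(ru_0)|^2}{2\mathcal L(2r\theta^2)}.$$

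This limit is zero for $r=1$ and positive for $r=\rho\notin E$. Choose $n$ so that the bracket at $\rho$ exceeds $M$ times the bracket at $1$. Then take $\epsilon$ small enough. □

## D Revival under Discrete Laws

### D.1 A coupling bound

All our upper bounds use the following form of the chain rule.

**Lemma D.1.** *If $V$ is coupled to $N$ so that $N+V\overset d=\sqrt\rho N$, then $\mathcal B_d(G;\rho)\le I(N;V)$. In particular, $\mathcal B_d(G)\le I(\Lambda;N)$.*

*Proof.* Take $(N,V)$ independent of $(U,X)$. Then

$$I(U;X+N+V)\le I(U;X+N)+I(U;V\mid X+N).$$

The last term is at most $I(V;U,X,N)=I(V;N)$. For the second claim, take $V=\sqrt{(\rho-1)\Lambda}\,Z'$ with an independent standard Gaussian $Z'$. Then $N$ and $V$ are independent given $\Lambda$, so $I(N;V)\le I(N;\Lambda)$. □

### D.2 Attaining the entropy

The construction uses a familiar fact about sumsets (see Ruzsa, 2009, for their entropic theory). A long progression nearly absorbs its own steps, while a generic dilate of those steps gives distinct sums.

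*Proof of Theorem 3.4.* Lemma D.1 gives the upper bound.

Let $\Gamma$ be the countable additive group generated by the atoms. Suppose $\rho$ is not a ratio of nonzero elements of $\Gamma$. Let $\xi$ take finitely many positive values in $\Gamma$. Set $U=\xi$ and $X\mid\xi\sim\mathcal N(0,\xi I_d)$.

By data processing, $I(U;X+N)\le I(\xi;\xi+\Lambda)$. As $d\to\infty$, the statistic $\|X+\sqrt\rho N\|^2/d$ converges in probability to $\xi+\rho\Lambda$. By the choice of $\rho$, this limit determines $\xi$. Mutual information is lower semicontinuous under weak convergence, so

$$\liminf_{d\to\infty}\mathcal B_d(G;\rho)\ge H(\xi)-I(\xi;\xi+\Lambda)=H(\Lambda\mid\xi+\Lambda).\tag{6}$$

Write $\Lambda=\lambda_J$. Fix a finite $K$ no larger than the number of atoms, and put $p_K=\sum_{k\le K}\pi_k$. Take $\xi=\sum_{k\le K}n_k\lambda_k$, where $\mathbf n=(n_k)$ is uniform on $\{1,\dots,n\}^K$.

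On $\{J\le K\}$, the sum $\xi+\Lambda$ is a function of $\mathbf n+e_J$, where $e_J$ is a coordinate vector. Given $J\le K$, this vector lies in $\{2,\dots,n\}^K$ with probability at least $(1-2/n)^K$. At each such value, every index $k\le K$ has the same likelihood, so the posterior of $J$ is $(\pi_k/p_K)_{k\le K}$. Therefore

$$H(\Lambda\mid\xi+\Lambda)\ge(1-2/n)^K\sum_{k\le K}\pi_k\log\frac{p_K}{\pi_k}.$$

Insert this in (6). Let $n\to\infty$, and then let $K$ exhaust the atoms. □

## E Dependence on the Dimension

Here $C$ denotes constants depending only on $\underline\lambda$ and $\overline\lambda$. We use two maximum-entropy bounds (Cover & Thomas, 2006). A real variable of variance $v$ has $h\le\frac12\log(2\pi ev)$. An integer variable of variance $v$ has $H\le\frac12\log(2\pi e(v+1/12))$.

Put $R=\|N\|^2$, $L=\log R$ and $\mathsf h=h(L)$. We have $L=\log\Lambda+\log\chi_d^2$, and $\operatorname{Var}(\log\chi_d^2)=\psi'(d/2)\le\pi^2/2$. Hence

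$$\operatorname{Var}L\le C,\qquad\mathsf h\le C.\tag{7}$$

### E.1 The first upper bound

With $k=d/2$, the density of $\log\chi_d^2$ has maximum $k^ke^{-k}/\Gamma(k)$. By Stirling's inequality this is at most $\sqrt d$, so $h(\log\chi_d^2)\ge-\frac12\log d$. The radius is sufficient for $\Lambda$. Lemma D.1 gives

$$\mathcal B_d(G)\le I(\Lambda;L)=\mathsf h-h(\log\chi_d^2)\le\mathsf h+\tfrac12\log d.\tag{8}$$

### E.2 The second upper bound

**Lemma E.1.** *For all $d\ge1$, $\rho>1$ and $G\in\mathcal G$, we have $\mathcal B_d(G;\rho)\le C-\mathsf h$.*

*Proof.* By (7), a constant upper bound is always sufficient. If $d<\overline\lambda/\underline\lambda$, then (8) gives one. Assume from now on that $d\ge\overline\lambda/\underline\lambda$.

*Case 1: $\rho-1\le1/d$.* Define

$$\eta=(\rho-1)\underline\lambda,\qquad r=\frac{(\rho-1)(\Lambda-\underline\lambda)}{2\sqrt{\eta\Lambda}}.$$

Then $r^2\le\overline\lambda/(4\underline\lambda d)\le1/4$. With an independent standard Gaussian $Z'$, set

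$$V=\sqrt\eta\,\big(rZ+\sqrt{1-r^2}\,Z'\big).$$

Given $\Lambda$, the vector $N+V$ is an isotropic Gaussian of variance $\Lambda+2r\sqrt{\eta\Lambda}+\eta=\rho\Lambda$. Also $V\sim\mathcal N(0,\eta I_d)$. Hence

$$I(N;V)\le I(\Lambda,Z;V)=-\frac d2\,\mathbb E\log(1-r^2)\le d\,\mathbb Er^2\le C.$$

Lemma D.1 completes this case.

*Case 2: $\rho-1>1/d$.* We first draw the radius of the later noise. We then move from $N$ in a uniform direction until we reach that radius.

Set $w=\frac12\min\{\log\rho,1\}$ and $J=\lfloor L/w\rfloor$. Given $N$, draw $L^*$ from the conditional law of $L$ given $J$. Put $R'=\rho e^{L^*}$ and $D=R'-R$. Then $R'\overset d=\rho R$ and $R'/R\in[\rho e^{-w},\rho e^w]$. Checking $\rho\le e$ and $\rho>e$ separately gives

$$\frac13\le\frac{D}{(\rho-1)R}\le3.\tag{9}$$

Since $(\rho-1)/\rho\le2w$, it follows that $D/R'\le6\sqrt e\,w$.

Let $\Theta$ be an independent uniform unit vector, and define

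$$c=\langle N,\Theta\rangle,\qquad\ell=\sqrt{c^2+D}-c>0,\qquad V=\ell\,\Theta.$$

Then $\|N+V\|^2=R+2c\ell+\ell^2=R'$. The law of $N+V$ is rotation invariant, so $N+V\overset d=\sqrt\rho N$. Since $\Theta$ is independent of $N$,

$$I(N;V)=h(\log\ell\mid\Theta)-h(\log\ell\mid N,\Theta).\tag{10}$$

We bound the two terms, and the bounds also show that both are finite.

Put $q=c/\sqrt D$. We have $\mathbb E[c^2/R]=1/d$, so (9) gives $\mathbb Eq^2\le3/((\rho-1)d)\le3$. Moreover,

$$\log\ell=\tfrac12\log D-\operatorname{arsinh}q.$$

By (7), (9) and $|\operatorname{arsinh}q|\le|q|$, this variable has bounded variance. Therefore

$$h(\log\ell\mid\Theta)\le h(\log\ell)\le C.\tag{11}$$

Given $(N,\Theta)$, the variable $\log\ell$ is a smooth increasing function of $L^*$, with

$$\frac{dL^*}{d\log\ell}=\frac{2c\ell+2\ell^2}{R'}=\frac{D+\ell^2}{R'}\in\left[\frac D{R'},\ \frac{2De^{2|q|}}{R'}\right].$$

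The logarithm of this derivative is integrable, with mean at most $\log w+C$. Next,

$$h(L^*\mid N,\Theta)=h(L\mid J)=\mathsf h-H(J).$$

Since $\operatorname{Var}J\le C/w^2$, we have $H(J)\le\log(1/w)+C$. The change-of-variables formula now gives

$$h(\log\ell\mid N,\Theta)\ge\mathsf h-\log(1/w)-\log w-C=\mathsf h-C.\tag{12}$$

Equations (10)–(12) and Lemma D.1 prove the claim. □

### E.3 The matching construction

*Proof of Theorem 3.5.* Equation (8) and Lemma E.1 give (2). Averaging its two bounds gives $\mathcal B_d(G)\le\frac14\log d+C$.

For the lower bound, let $K=\lfloor d^{1/4}\rfloor$ and $b=\min\{1-\underline\lambda,\overline\lambda-1\}$. Take $U$ and $J$ independent and uniform on $\{1,\dots,K\}$, and set

$$\Lambda=1+\frac bK\Big(J-\frac{K+1}2\Big),\qquad X\mid U\sim\mathcal N\Big(0,\frac{bU}{K}I_d\Big).$$

The law of $\Lambda$ belongs to $\mathcal G$. The variance of $X+N$ given $(U,J)$ depends only on $U+J$, so

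$$I(U;X+N)\le H(U+J)-H(J)\le\log2.$$

Now let $\rho=\sqrt2$ and $Y=X+\sqrt\rho N$. Given $(U,J)$, the variance of $Y$ is $S=bU/K+\sqrt2\Lambda$. For integers $|m|,|n|<K$, not both zero,

$$|m+\sqrt2n|=\frac{|m^2-2n^2|}{|m-\sqrt2n|}\ge\frac1{3K}.$$

Distinct pairs $(U,J)$ therefore give values of $S$ at least $\delta=b/(3K^2)$ apart. In particular, $\lfloor S/\delta\rfloor$ determines $U$.

The estimate $\widehat S=\|Y\|^2/d$ satisfies $\mathbb E(\widehat S-S)^2=2\,\mathbb ES^2/d\le C\delta^2$. The integer $\lfloor S/\delta\rfloor-\lfloor\widehat S/\delta\rfloor$ thus has bounded variance, and hence bounded entropy. Together with $Y$ it determines $U$, so $H(U\mid Y)\le C$. Consequently,

$$I(U;Y)-I(U;X+N)\ge\log K-C\ge\tfrac14\log d-C.\qquad\square$$
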